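# Monogamy of Temporal Correlations from the Chain Rule: A Short Proof for Every Even Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise mutual informations of a Markov chain obey monogamy inequalities that do not follow from data processing. Capela, Céleri, Modi and Chaves proved them for chains of 4, 6, 8 and 10 variables, with a separate list of entropy inequalities for each length. For these lengths they also showed that a violation bounds the non-Markovianity of the process from below. We give a single short proof of both statements for any even number $n\ge4$ of finite-valued random variables. It consists of Bayes' rule and one application of the chain rule, with the variables taken out of temporal order. A longer version of the argument treats every pairing of the first half of the process with the second half, with the optimal constant.

## I. Introduction

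A Markov model describes a system that forgets: once its current state is known, earlier states do not help to predict the next one. For random variables $X_1,\dots,X_n$, which are finite-valued throughout, this means

$$
p(x_i|x_{i-1},\dots,x_1)=p(x_i|x_{i-1}),\qquad i=3,\dots,n. \tag{1}
$$

Testing (1) directly requires the full joint distribution. Two-time statistics are much easier to collect, so it is useful to know what (1) implies for the mutual informations $I_{i,j}=I(X_i:X_j)$.

The familiar consequences are the data processing inequalities, $I_{r,s}\ge I_{i,j}$ for $i\le r<s\le j$. Capela, Céleri, Modi and Chaves [1] studied a further family, the monogamy inequalities, whose four-variable member is also a textbook exercise [2]. Their main result covers $n=4,6,8,10$. It says that these inequalities hold for Markov chains and that, for an arbitrary process, a violation is at most the total non-Markovian causal influence. The four proofs add up 3, 10, 21 and 36 instances of strong subadditivity, and general even $n$ is left open. A later paper [3] conjectured a version for Markov chains with an arbitrary pairing of the two halves, and checked it for up to eight variables.

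For exactly Markovian processes, such inequalities can also be read off from the work of Kawabata and Yeung [4], who showed that the information diagram of a Markov chain carries a nonnegative measure. For a general process that measure is signed, so their result does not give the bound on violations. We know of no earlier proof of this bound for general even $n$.

Here we prove it for all even $n\ge4$ at once. The idea is to expand the joint entropy by visiting $X_1$ first, then the second half of the process, and only then the rest of the first half. Bayes' rule turns this expansion into the desired inequality. The argument needs no induction, auxiliary variables or computer search.

Section II fixes the entropic tools. Section III states the main theorem and gives an example attaining equality. Section IV covers the causal interpretation and arbitrary pairings, and Sec. V concludes. The proof of the main theorem is Appendix A. Appendices B and C prove supplementary statements and are not needed for it.

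## II. Shannon entropies and non-Markovianity

Entropies are measured in bits. Besides the chain rule, we use two elementary facts. The first is strong subadditivity, in the form that conditioning cannot increase entropy:

$$
H(Y|Z,Z')\le H(Y|Z). \tag{2}
$$

The second is Bayes' rule, obtained by expanding $H(Y,Y',Z)$ in two ways:

$$
H(Y'|Y,Z)+H(Y,Z)-H(Y',Z)=H(Y|Y',Z). \tag{3}
$$

As in Ref. [1], the departure from (1) is measured by

$$
N=\sum_{i=3}^{n} I(X_1,\dots,X_{i-2}:X_i\,|\,X_{i-1}),
$$

which vanishes for Markov chains. The $i$th term equals $H(X_i|X_{i-1})-H(X_i|X_1,\dots,X_{i-1})$. Writing $X=(X_1,\dots,X_n)$, the chain rule therefore gives

$$
N=\sum_{i=1}^{n-1}H(X_i,X_{i+1})-\sum_{i=2}^{n-1}H(X_i)-H(X). \tag{4}
$$

## III. Monogamy inequalities for every even length

Let $n=2m$ with $m\ge2$. The monogamy gap is

$$
M_n=I_{1,m+1}+\sum_{i=2}^{m}I_{i,n+2-i}-\sum_{i=1}^{m}I_{i,n+1-i}. \tag{5}
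$$

For instance,

$$
\begin{aligned}
M_4&=I_{1,3}+I_{2,4}-I_{1,4}-I_{2,3},\\
M_6&=I_{1,4}+I_{2,6}+I_{3,5}-I_{1,6}-I_{2,5}-I_{3,4}.
\end{aligned}
$$

For $n=4,6,8,10$ these are exactly the gaps treated in Ref. [1]. (The general formula in the arXiv version of that paper has misprinted indices. Equation (5) is the pattern of its four explicit cases.)

**Theorem 1.** *For every even $n\ge4$ and any finite-valued random variables $X_1,\dots,X_n$,*

$$
M_n\le N. \tag{6}
$$

*In particular, every Markov chain of even length $n\ge4$ satisfies $M_n\le0$.*

The proof is in Appendix A. Reference [1] also found, by quantifier elimination, that data processing gives all the non-trivial Markov constraints on one- and two-variable entropies for $n=3$, and that only $M_4\le0$ must be added for $n=4$. Appendix C verifies this by hand.

### A. Example of a maximal violation that respects data processing

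We stretch the two-bit process of Ref. [1] to any even length. Take independent fair bits $U,V,W$ and set

$$
X_1=U,\qquad X_2=\dots=X_m=(U,V),\qquad X_{m+1}=\dots=X_{n-1}=(U,W),\qquad X_n=(V,W).
$$

Then $I_{1,n}=0$. We have $I_{i,j}=2$ when $i$ and $j$ lie in the same block of repeated variables, and $I_{i,j}=1$ for every other pair. Shrinking the interval $[i,j]$ never lowers this value, so all data processing inequalities hold.

Every pair in (5) straddles the middle of the chain, and $(1,n)$ occurs only in the subtracted sum. Hence $M_n=m-(m-1)=1$. The first $n-1$ variables form a Markov chain, and the last term of $N$ equals $H(V)=1$. Thus $M_n=N=1$: for every even $n\ge4$, monogamy goes beyond data processing and the bound (6) is attained.

## IV. Causal interpretation of the monogamy inequalities

Following the postulates of Janzing *et al.* [5], Ref. [1] considers measures of causal strength that satisfy

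$$
\mathcal C_{(X_1,\dots,X_{i-2})\to X_i}\ \ge\ I(X_1,\dots,X_{i-2}:X_i\,|\,X_{i-1}).
$$

For any such measure, summing over $i$ and applying Theorem 1 gives

$$
\sum_{i=3}^{n}\mathcal C_{(X_1,\dots,X_{i-2})\to X_i}\ \ge\ M_n\qquad\text{for every even } n\ge4. \tag{7}
$$

This is the causal bound of Ref. [1], without the restriction $n\le10$. The companion bound for data processing is immediate:

$$
I_{1,3}-I_{1,2}\le I(X_1:X_2,X_3)-I_{1,2}=I(X_1:X_3|X_2)\le\mathcal C_{X_1\to X_3}.
$$

### A. Arbitrary pairings

As in Ref. [3], number the variables outwards from the middle:

$$
(X_1,\dots,X_n)=(A_m,\dots,A_1,B_1,\dots,B_m). \tag{8}
$$

For a permutation $f$ of $\{1,\dots,m\}$, define

$$
M_f=\sum_{i=1}^m\big[I(A_i:B_{f(i)})-I(A_i:B_i)\big],\qquad c_k=\#\{i: i\le k<f(i)\},\qquad w(f)=\max_{1\le k<m}c_k .
$$

The cyclic shift $f(i)=i+1$, $f(m)=1$ has $M_f=M_n$ and $w(f)=1$.

**Theorem 2.** *For any $2m\ge4$ finite-valued random variables and any permutation $f$, we have $M_f\le w(f)\,N$. For each $f$, equality is attained by a process with $N=1$.*

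The proof is in Appendix B. The case $N=0$ is the classical conjecture (Conjecture 1) of Ref. [3].

## V. Discussion

The monogamy inequalities and their causal bound compare two expansions of the joint entropy, one along the chain and one in a different order. For $n=4$, Appendix A uses the same three instances of strong subadditivity as Ref. [1], and that case is its closest precedent. What is added here is an ordering of the variables under which the same step works at every even length, so the separate lists for $n=6,8,10$ are no longer needed.

The only inequality used to prove the two bounds is (2), which also holds for the von Neumann entropy [6]. As Ref. [1] observed for its own cases, the bounds therefore extend to any joint density matrix on $n$ finite-dimensional systems. The coherent-information inequalities for sequences of quantum channels [3,7] are different statements, and we have not addressed them.

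## Appendix

### A. Proof of the monogamy inequality and its causal bound (Theorem 1)

Use the labels (8), and let all sums run over $k=1,\dots,m-1$. The gap (5) adds the pairs $(A_m,B_1)$ and $(A_k,B_{k+1})$, and subtracts the pairs $(A_1,B_1),\dots,(A_m,B_m)$. The one-variable entropies cancel, so (5) and (4) read

$$
M_n=H(A_1,B_1)-H(A_m,B_1)-\sum_k\big[H(A_k,B_{k+1})-H(A_{k+1},B_{k+1})\big], \tag{9}
$$

$$
N=H(A_1,B_1)+\sum_k\big[H(A_{k+1}|A_k)+H(B_{k+1}|B_k)\big]-H(X). \tag{10}
$$

Since $H(A_{k+1}|A_k)\ge H(A_{k+1}|A_k,B_{k+1})$, Bayes' rule (3) gives

$$
H(A_{k+1}|A_k)+H(A_k,B_{k+1})-H(A_{k+1},B_{k+1})\ \ge\ H(A_k|A_{k+1},B_{k+1}).
$$

Subtracting (9) from (10), we obtain

$$
N-M_n\ \ge\ H(A_m,B_1)+\sum_k H(B_{k+1}|B_k)+\sum_k H(A_k|A_{k+1},B_{k+1})-H(X).
$$

Now expand $H(X)$ by the chain rule in the order

$$
A_m,\ B_1,\ B_2,\dots,B_m,\ A_{m-1},\dots,A_1 .
$$

The first two variables contribute $H(A_m,B_1)$. Each $B_{k+1}$ comes after $B_k$, so by (2) it contributes at most $H(B_{k+1}|B_k)$. Each $A_k$ comes after $A_{k+1}$ and $B_{k+1}$, so it contributes at most $H(A_k|A_{k+1},B_{k+1})$. Hence $N-M_n\ge0$. $\qquad\blacksquare$

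### B. Proof of the bound for arbitrary pairings (Theorem 2)

Write $h_{i,j}=H(A_i,B_j)$, so that $M_f=\sum_i(h_{i,i}-h_{i,f(i)})$. For $1\le k<m$, let $T_k$ be the collection of all $A_j,B_j$ with $j>k$, and put

$$
\begin{aligned}
\alpha_k&=H(A_{k+1}|A_k)-H(A_k|T_k),\\
\beta_k&=H(B_{k+1}|B_k)-H(B_k|A_k,T_k),\\
d_k&=\alpha_k+\beta_k+h_{k,k}-h_{k+1,k+1}.
\end{aligned}
$$

For $j>k$, Eqs. (3) and (2) give

$$
\begin{aligned}
h_{k+1,j}-h_{k,j}&=H(A_{k+1}|A_k,B_j)-H(A_k|A_{k+1},B_j)\le\alpha_k,\\
h_{j,k+1}-h_{j,k}&=H(B_{k+1}|B_k,A_j)-H(B_k|B_{k+1},A_j)\le\beta_k .
\end{aligned}
$$

Telescope the first line with $j=f(i)$ and the second with $j=i$. This yields

$$
h_{i,i}-h_{i,f(i)}\le
\begin{cases}
\displaystyle\sum_{i\le k<f(i)}\big(\alpha_k+h_{k,k}-h_{k+1,k+1}\big), & i<f(i),\\[3ex]
\displaystyle\sum_{f(i)\le k<i}\beta_k, & f(i)<i .
\end{cases}
$$

A permutation sends as many indices into $\{1,\dots,k\}$ as it sends out of it. Each $k$ therefore occurs in $c_k$ sums of each kind, and $M_f\le\sum_k c_kd_k$.

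Next, observe that

$$
d_k=h_{k,k}-h_{k+1,k+1}+H(A_{k+1}|A_k)+H(B_{k+1}|B_k)-H(A_k,B_k|T_k).
$$

The chain rule gives $\sum_kH(A_k,B_k|T_k)=H(X)-h_{m,m}$, so $\sum_k d_k=N$ by (10). Moreover,

$$
H(A_{k+1}|A_k)+H(B_{k+1}|B_k)\ge H(A_{k+1},B_{k+1}|A_k,B_k),
$$

and hence

$$
d_k\ge H(A_k,B_k|A_{k+1},B_{k+1})-H(A_k,B_k|T_k)\ge0 .
$$

It follows that $M_f\le w(f)\sum_kd_k=w(f)N$.

For equality, choose $k$ with $c_k=w(f)$. Let $A_1,\dots,A_k$ and $B_{k+1},\dots,B_m$ all equal one fair bit, and let the other variables be constant. Then $I(A_i:B_j)$ is $1$ if $i\le k<j$ and $0$ otherwise, so $M_f=c_k$. Equation (10) gives $N=1$. $\qquad\blacksquare$

### C. Completeness of the pairwise constraints

This argument uses the interval picture of Ref. [4]. Put $I_{i,i}=H(X_i)$ and $I_{0,j}=I_{i,n+1}=0$. For $1\le i\le j\le n$, define

$$
\mu_{i,j}=I_{i,j}-I_{i-1,j}-I_{i,j+1}+I_{i-1,j+1}.
$$

Telescoping gives $I_{r,s}=\sum_{i\le r,\ j\ge s}\mu_{i,j}$ for $r\le s$. We claim that given numbers $I_{i,j}$ come from a Markov chain if and only if every $\mu_{i,j}\ge0$.

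*Necessity.* The conditions $\mu_{1,n}\ge0$ and $\mu_{i,i}\ge0$ hold for every distribution. For $1<i<n$, the latter is the Shannon inequality

$$
H(X_{i-1},X_{i+1})\le H(X_i)+H(X_{i-1}|X_i)+H(X_{i+1}|X_i),
$$

and for $i=1,n$ it is nonnegativity of a conditional entropy. The remaining conditions with $i=1$ or $j=n$ are data processing inequalities. Those with $1<i<j<n$ are Theorem 1 for the subchain $X_{i-1},X_i,X_j,X_{j+1}$.

*Sufficiency.* Take independent variables $Z_{i,j}$ with entropies $\mu_{i,j}$, and let $X_r=(Z_{i,j})_{i\le r\le j}$. Each component of $X_{r+1}$ either belongs to $X_r$ or is new, so the process is Markovian. Its mutual informations are the prescribed $I_{r,s}$.

For $n=3$, the non-trivial conditions are thus $I_{1,2}\ge I_{1,3}$ and $I_{2,3}\ge I_{1,3}$. For $n=4$ they are

$$
I_{1,2}\ge I_{1,3}\ge I_{1,4},\qquad I_{3,4}\ge I_{2,4}\ge I_{1,4},\qquad M_4\le0,
$$

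which are the lists found in Ref. [1]. None is redundant, because the $\mu_{i,j}$ are independent linear coordinates. $\qquad\blacksquare$
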